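# The Best One-Step Ratio and an Adaptive Iteration Bound for the Interior Algorithm for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's path-following algorithm reduces the duality gap of a convex quadratic program in $n$ variables at the ratio $1-\frac{1}{4\sqrt n}$. From the same starting points, in exact arithmetic, and still with one linear system per iteration, we obtain the ratio $(1+\sqrt{2/n})^{-1}$. This ratio is best possible, up to $O(1/n)$, among methods that choose one diagonally scaled system from the current point alone and preserve a condition on the complementarity products. With a second right-hand side and a safeguard line search, the algorithm keeps this ratio and divides the gap by $\exp(\ell)$ within $1+\sqrt{8\ell H}+42\ell$ iterations. Here $H=O(n\ell+n\ln 2n)$ always. If an optimal pair keeps all but $d$ of the indices polynomially far from degeneracy, relative to the starting point, then $H=O(d\ell+n\ln 2n)$.

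**Key words:** Convex Quadratic Programming, Path Following, Optimal Convergence Ratio, Line Search, Straight Line Complexity.

**Abbreviated title:** Best One-Step Ratio for Convex Quadratic Programming

&nbsp;

Renegar [13] proved that following the center path of a linear program (LP) gives a convergence ratio of the form $1-C/\sqrt n$. Kojima, Mizuno and Yoshise [9], Monteiro and Adler [11], and Ye [18] carried this result over to convex quadratic programming (QP). Ye's theorem has $C=1/4$. Later analyses enlarged the constant. For example, Roos, Terlaky and Vial [14] obtained $C=1/\sqrt2$ for LP. Jansen, Roos, Terlaky and Vial [7] and Sturm and Zhang [17] measured centrality through the square roots of the complementarity products. Darvay [5] applied Newton's method to these square roots, and Achache [1] extended his direction to QP.

A second line of work bounds the number of iterations by the shape of the path. Sonnevend, Stoer and Zhao [15] used a curvature integral, and Monteiro and Wright [12] studied the local rate for degenerate problems. For LP, Allamigeon, Dadush, Loho, Natura and Végh [2] bounded the iteration count of a layered least squares method by $\sqrt n$ times the straight line complexity of the path, up to a logarithm (see also [4]).

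Other advances for LP change the work done in an iteration. Lee and Sidford [10] maintain barrier weights and replace $n$ by the rank. Cohen, Lee and Song [3] maintain an inverse. Jiang, Kyng and Zöcklein [8] obtain a constant ratio by forming an inverse and solving a nonlinear equation with it at each iteration. A strongly polynomial bound for LP appears in [16].

In this paper I keep the iteration of [18], a linear system followed by vector operations, and improve its main theorem in two ways. Both need a centered starting pair, and every pair allowed in [18] will do.

First, the constant $1/4$ is raised to $\sqrt2$, up to lower order terms (Theorem 1). No theorem of the same form can have a larger constant, whatever its scaling, right-hand side or neighborhood (Theorem 2).

Second, Ye reported that a line search often gives a constant ratio in practice, but his bound for it is the same as without the search. I prove that a line search divides the gap by $\exp(\ell)$, $\ell\ge1$, in $O(\ell+\sqrt{\ell H})$ iterations (Theorem 3). Up to a logarithm, $H$ counts how often the variables change their behavior along the path. When $H=O(n\ln n)$ and $\ell\ge n\ln n$, the bound is $O(\ell)$ instead of $O(\sqrt n\,\ell)$. For LP, it removes the factor $\sqrt n$ from the bound of [2], at the price of an additive term $O(\ell)$ and an approximate solution.

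The direction is Darvay's, the proximity measure is of the angular type used in [17], and $H$ is modeled on the max central path of [2]. The three theorems are new as far as I know. I do not lower the worst-case order $\sqrt n\,\ell$, and I claim no improvement on the total arithmetic cost of [3], [8] or [16]. In the worst case the gain is a constant factor.

## 1. Convex Quadratic Programming

We consider

$$\text{QP}\qquad \text{minimize}\quad f(x)=\tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $Q\in R^{n\times n}$ is symmetric positive semi-definite and $A$ has full row rank. We write $e$ for the vector of ones, $X$ for $\mathrm{diag}(x)$, and $\|\cdot\|$ for the Euclidean norm. Arithmetic, including square roots, is exact.

A *feasible pair* is a pair $(x,y)$ with

$$Ax=b,\qquad x\ge0,\qquad s=Qx+c-A^Ty\ge0 .$$

It is *interior* if $x>0$ and $s>0$. Its duality gap is

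$$x^Ts=x^TQx+c^Tx-b^Ty, \tag{1}$$

which is convex in $(x,y)$ and bounds the distance of $f(x)$ from the optimal value. We put $z=x^Ts/n$. If a feasible pair exists, then $f$ attains its minimum (Frank and Wolfe [6]), and the Kuhn–Tucker conditions supply an *optimal pair*, whose gap is zero.

The difference of two solutions of the linear equations satisfies

$$A\triangle x=0,\qquad \triangle s=Q\triangle x-A^T\triangle y, \tag{2}$$

and hence

$$\triangle x^T\triangle s=\triangle x^TQ\triangle x\ge0. \tag{3}$$

We do not assume that the feasible region is bounded.

## 2. One-Step Interior Methods

An interior step solves (2) together with

$$E\triangle x+F\triangle s=r, \tag{4}$$

where $E$ and $F$ are positive diagonal matrices. This square system is nonsingular. Indeed, if $r=0$, then (3) and (4) force $\triangle x=\triangle s=0$, and then $\triangle y=0$. We mark the new point by a superscript $+$, so that $x^+=x+\triangle x$.

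A *one-step method* in dimension $n$ consists of a nonempty set $\mathcal N$ of positive vectors in $R^n$, and a rule that assigns $E,F,r$ to every positive $(x,s)$ with $Xs\in\mathcal N$. The rule depends on $(x,s)$ only. The method *has ratio* $1-\theta$ if, for every QP in $n$ variables and every interior pair with $Xs\in\mathcal N$,

$$x^+>0,\qquad s^+>0,\qquad X^+s^+\in\mathcal N,\qquad z^+\le(1-\theta)z. \tag{5}$$

Any step length chosen before the system is solved can be absorbed into $r$.

The theorem of [18] says that, for $n\ge2$ and $\alpha=1-\sqrt2/2$, the choice

$$\mathcal N=\{Xs:\|Xs-ze\|\le\alpha z\},\quad E=zX^{-1},\quad F=X,\quad r=\Big(1-\frac{\alpha}{\sqrt n}\Big)ze-Xs$$

has ratio $1-\frac1{4\sqrt n}$. How large can $\theta$ be if all four ingredients are free? The next two sections answer this question.

## 3. The Square-Root Path-Following Algorithm

For an interior pair let

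$$v_i=\sqrt{x_is_i},\qquad \tau=\frac{v^Tv}{e^Tv},\qquad a=e-\frac v\tau,\qquad \sigma=\|a\| .$$

The vector $v/\tau$ is the orthogonal projection of $e$ onto the line through $v$. Therefore

$$\sigma=\min_{t>0}\|e-v/t\|,\qquad e^Ta=\sigma^2,\qquad nz=\tau^2(n-\sigma^2). \tag{6}$$

We call a pair *centered* if it is interior and $\sigma\le1/2$.

For a parameter $\delta\in(0,1/2]$, the step is defined by (2) and

$$S\triangle x+X\triangle s=2\big((1-\delta)\tau v-Xs\big). \tag{7}$$

In matrix form,

$$\begin{pmatrix}Q+X^{-1}S&-A^T\\ A&0\end{pmatrix}\begin{pmatrix}\triangle x\\ \triangle y\end{pmatrix}=\begin{pmatrix}2(1-\delta)\tau X^{-1}v-2s\\ 0\end{pmatrix}. \tag{8}$$

The basic value of the parameter is

$$\delta_0=\frac1{1+\sqrt{2n-1/2}} .$$

It satisfies

$$\frac1{4n}\le\delta_0\le\frac12,\qquad (1-\delta_0)^2=2\Big(n-\frac14\Big)\delta_0^2. \tag{9}$$

The analysis rests on three lemmas. The first is a test for being centered.

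**Lemma 1.** *An interior pair is centered if $\|Xs-\lambda e\|\le\frac34\lambda$ for some $\lambda>0$.*

**Proof.** The hypothesis gives $v_i/\sqrt\lambda\ge1/2$. Thus

$$\Big|1-\frac{v_i}{\sqrt\lambda}\Big|=\frac{|1-v_i^2/\lambda|}{1+v_i/\sqrt\lambda}\le\frac23\Big|1-\frac{v_i^2}{\lambda}\Big| .$$

By (6), $\sigma\le\frac23\cdot\frac34=\frac12$. Q.E.D.

The second lemma describes the new point by a single vector.

**Lemma 2.** *There is a vector $w=w(\delta)$, affine in $\delta$, such that*

$$x_i^+=\frac{\tau x_i}{v_i}(1-\delta+w_i),\qquad s_i^+=\frac{\tau s_i}{v_i}(1-\delta-w_i), \tag{10}$$

$$\|w\|^2\le(1-2\delta)\sigma^2+n\delta^2, \tag{11}$$

*and $\|w(\delta)-w(\delta')\|\le\sqrt n\,|\delta-\delta'|$.*

**Proof.** Put

$$p_i=\frac{v_i\triangle x_i}{\tau x_i},\qquad q_i=\frac{v_i\triangle s_i}{\tau s_i},\qquad w=\frac{p-q}2 .$$

Dividing the $i$th equation of (7) by $2\tau v_i$ gives

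$$\frac{p+q}2=(1-\delta)e-\frac v\tau=a-\delta e .$$

Hence $v/\tau+p=(1-\delta)e+w$ and $v/\tau+q=(1-\delta)e-w$, which is (10).

By (3), $p^Tq=\triangle x^T\triangle s/\tau^2\ge0$. Using (6),

$$\|w\|^2=\|a-\delta e\|^2-p^Tq\le\sigma^2-2\delta\sigma^2+n\delta^2 .$$

The difference of the steps for $\delta$ and $\delta'$ also satisfies (2). The same argument therefore gives $\|w(\delta)-w(\delta')\|\le\|(\delta-\delta')e\|$. Q.E.D.

In particular,

$$x_i^+s_i^+=\tau^2\big((1-\delta)^2-w_i^2\big). \tag{12}$$

The third lemma bounds the new gap.

**Lemma 3.** *If the current pair is centered and $\delta_0\le\delta\le1/2$, then*

$$z^+\le\frac{z}{1+\sqrt{2/n}}\qquad\text{and}\qquad z^+\le(1-\delta)z .$$

**Proof.** By (12) and (6),

$$z^+\le(1-\delta)^2\tau^2\le(1-\delta)^2\frac{n}{n-1/4}\,z .$$

Since $\delta\ge1/(4n)$, we have $(1-\delta)n\le n-1/4$. This proves the second inequality.

Let $R=\sqrt{2n-1/2}$. By (9),

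$$\frac{z^+}{z}\le2n\delta_0^2=\frac{2n}{2n+2(R+1/4)} .$$

As $R\ge7/8$, we have $(R+1/4)^2\ge R^2+1/2=2n$. The last denominator is thus at least $2n+2\sqrt{2n}$, which proves the first inequality. Q.E.D.

Together these lemmas give the first result.

**Theorem 1.** *Let $n\ge1$, let $(x,y)$ be centered, and take the step (8) with $\delta=\delta_0$. Then $(x^+,y^+)$ is centered, and*

$$z^+\le\frac{z}{1+\sqrt{2/n}} .$$

**Proof.** By (11) and (9),

$$\|w\|^2\le\frac{1-2\delta_0}4+n\delta_0^2=\frac{(1-\delta_0)^2}4+\Big(n-\frac14\Big)\delta_0^2=\frac34(1-\delta_0)^2 .$$

So $|w_i|<1-\delta_0$ for every $i$, and the new pair is interior by (2) and (10). With $\lambda=\tau^2(1-\delta_0)^2$, equation (12) gives

$$\|X^+s^+-\lambda e\|\le\tau^2\|w\|^2\le\tfrac34\lambda .$$

Now apply Lemmas 1 and 3. Q.E.D.

The resulting method is the following.

**Algorithm 1:**

> Given a centered pair $(x^0,y^0)$ and $0<\epsilon\le z^0$, set $k=0$;
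>
> **while** $z^k\ge\epsilon$ **do**
>
> &emsp; compute $v$ and $\tau$ at $(x^k,y^k)$;
>
> &emsp; solve (8) with $\delta=\delta_0$;
>
> &emsp; let $x^{k+1}=x^k+\triangle x$, $y^{k+1}=y^k+\triangle y$, and $k=k+1$;
>
> **end.**

From now on, $\ell=\ln(z^0/\epsilon)$. The inequality $1/\ln(1+t)\le1/t+1/2$ for $t>0$ gives

**Corollary 1.** *Algorithm 1 stops within $1+\big(\sqrt{n/2}+\frac12\big)\ell$ iterations. Each solves one system with one right-hand side.*

The corresponding count in [18] is $4\sqrt n\,\ell$.

## 4. Optimality of the Convergence Ratio

Algorithm 1 is a one-step method with $\theta\ge\sqrt{2/n}-2/n$. The next theorem shows that only the term of order $1/n$ can be improved. The proof compares two responses to the same step. In one, the whole second-order error falls on the smallest current product. In the other, it falls on the smallest intended product.

**Theorem 2.** *If a one-step method in dimension $n\ge2$ has ratio $1-\theta$, then*

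$$\theta\le\sqrt{\frac2n}+\frac8n .$$

*This holds even if (5) is required only for linear programs, with bounded or unbounded feasible region.*

**Proof.** We may assume $\theta\ge1/n$. Define

$$\beta=\inf_{p\in\mathcal N}\ \min_i\sqrt{\frac{np_i}{e^Tp}}\ \in[0,1].$$

Fix $p\in\mathcal N$, and let $x_i=s_i=\sqrt{p_i}$. In this proof we measure $x$, $s$ and their increments in units of $\sqrt{e^Tp/n}$. In these units $x=s=v$ and $\|v\|^2=n$. Denote the increments by $\xi$ and $\zeta$. The equations (4) chosen by the rule then read

$$E_{ii}\xi_i+F_{ii}\zeta_i=(E_{ii}+F_{ii})u_i\qquad(i=1,\dots,n) \tag{13}$$

for some vector $u$. Put $h=v+u$.

For each index $j$ we construct a linear program. Let $\xi_i=\zeta_i=u_i$ for $i\ne j$, and let

$$\xi_j=u_j+F_{jj}t,\qquad \zeta_j=u_j-E_{jj}t .$$

Then (13) holds for every real $t$. The product $\xi_j\zeta_j$ equals $u_j^2$ at $t=0$ and tends to $-\infty$ in both directions. We can therefore choose $t$ so that

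$$(F_{jj}-E_{jj})t\le0,\qquad \xi_j\zeta_j=u_j^2-\|u\|^2 .$$

This gives $\xi^T\zeta=0$. Take $Q=0$, a matrix $A$ of full row rank whose null space is spanned by $\xi$, and $b=Ax$, $c=s$, $y=0$. The vector $\zeta$ lies in the row space of $A$. By uniqueness, $(\xi,\zeta)$ is the step of the method on this program.

The new products are $h_i^2$ for $i\ne j$. The $j$th is

$$v_j^2+v_j(\xi_j+\zeta_j)+\xi_j\zeta_j\le h_j^2-\|u\|^2 .$$

Let $G_j$ be the new gap. By (5) and the definition of $\beta$, for every $j$,

$$\sum_{i\ne j}h_i^2\le G_j\le n(1-\theta)\le n-1,\qquad h_j^2-\|u\|^2\ge\frac{\beta^2G_j}n\ge0. \tag{14}$$

Let $j_1$ minimize $h_j^2$. From (14) we obtain

$$h_{j_1}^2\le1,\qquad \|u\|\le1,\qquad \|h\|^2\le n(1-\theta)+1. \tag{15}$$

Let $j_2$ minimize $v_j$, and write

$$\nu=v_{j_2}\le1,\qquad \mu=u_{j_2},\qquad \chi=\sqrt{\|u\|^2-\mu^2}.$$

We have $\|h\|\ge\sqrt n-1$, and $|h_j|\le2$ for $j\in\{j_1,j_2\}$. For these two indices, therefore,

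$$G_j\ge(\sqrt n-1)^2-4=n(1-\kappa),\qquad\text{where }\kappa=\frac2{\sqrt n}+\frac3n .$$

Since $\beta\le1$, the last part of (14), applied to $j_1$ and $j_2$, yields

$$1-\chi^2-\mu^2\ge\beta^2-\kappa,\qquad (\nu+\mu)^2-\chi^2-\mu^2\ge\beta^2-\kappa .$$

Add these inequalities and use $(\nu+\mu)^2\le2\nu^2+2\mu^2$. The result is

$$2\chi^2\le1+2\kappa+2(\nu^2-\beta^2). \tag{16}$$

On the other hand, (15) and the Cauchy–Schwarz inequality give

$$n\theta-1\le n-\|h\|^2=-2v^Tu-\|u\|^2\le2\sqrt n\,\chi+2\nu|\mu|-\mu^2\le2\sqrt n\,\chi+1 .$$

By the choice of $p$ we can make $\nu$ arbitrarily close to $\beta$. Hence (16) implies

$$\theta\le\sqrt{\frac2n}\,\sqrt{1+2\kappa}+\frac2n\le\sqrt{\frac2n}+\frac{2\sqrt2+3\sqrt{2/n}+2}{n}\le\sqrt{\frac2n}+\frac8n .\qquad\text{Q.E.D.}$$

Theorem 2 does not cover methods that use earlier directions, several right-hand sides, or the problem data when they choose a step.

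## 5. Choosing the Initial Pair

By Lemma 1, every starting pair allowed in [18] is centered, because $1-\sqrt2/2<3/4$. In particular, the construction of [18] from an analytic center applies. Suppose that

$$Ax^0=b,\qquad x^0>0,\qquad X^0A^T\bar y=-e .$$

For $y^0=\lambda\bar y$ we get $X^0s^0-\lambda e=X^0(Qx^0+c)$. The pair is therefore centered for every positive $\lambda\ge\frac43\|X^0(Qx^0+c)\|$.

## 6. A Line Search with an Adaptive Bound

The parameter $\delta$ enters only the right-hand side of (8). As in [18], two right-hand sides thus give the step for all values of the parameter.

By (12), a long step preserves centrality when the numbers $|w_i|$ are nearly equal. We measure this by

$$t_i=|w_i(\delta)|-\delta,\qquad \rho(\delta)=\|t\| .$$

At a centered pair, call $\delta\in[\delta_0,1/2]$ *admissible* if the new pair is centered and

$$\delta\ge\tfrac1{20}\qquad\text{or}\qquad\rho(\delta)^2\ge\tfrac12 .$$

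**Lemma 4.** *Once (8) has been solved for the two right-hand sides, an admissible $\delta$ can be found in $O(n\ln2n)$ operations.*

**Proof.** We first show that the new pair is centered whenever $\delta\le1/20$ and $\rho(\delta)\le3/4$. In that case $1-\delta-|w_i|=1-2\delta-t_i>0$, so the pair is interior. With $\lambda=\tau^2(1-2\delta)$, equation (12) becomes

$$x_i^+s_i^+-\lambda=-\tau^2(2\delta t_i+t_i^2).$$

Hence

$$\frac{\|X^+s^+-\lambda e\|}{\lambda}\le\frac{2\delta\rho+\rho^2}{1-2\delta}\le\frac{3/40+9/16}{9/10}<\frac34 ,$$

and Lemma 1 applies.

If $\delta_0\ge1/20$ or $\rho(\delta_0)\ge1/\sqrt2$, then $\delta_0$ is admissible by Theorem 1. Otherwise, if $\rho(1/20)\le3/4$, then $1/20$ is admissible.

In the remaining case, bisect $[\delta_0,1/20]$, keeping $\rho<1/\sqrt2$ at the left end and $\rho>3/4$ at the right end. Stop at a midpoint with $1/\sqrt2\le\rho\le3/4$. Such a point is admissible. By Lemma 2, $\rho$ has Lipschitz constant $2\sqrt n$, so there are $O(\ln2n)$ trials. Each costs $O(n)$ operations. Q.E.D.

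**Algorithm 2:**

> Given a centered pair $(x^0,y^0)$ and $0<\epsilon\le z^0$, set $k=0$;
>
> **while** $z^k\ge\epsilon$ **do**
>
> &emsp; solve (8) for the right-hand sides $(X^{-1}v,0)$ and $(s,0)$;
>
> &emsp; select an admissible $\delta$ and form its step;
>
> &emsp; let $x^{k+1}=x^k+\triangle x$, $y^{k+1}=y^k+\triangle y$, and $k=k+1$;
>
> **end.**

The next lemma is the main point of this section. A short step occurs only when, summed over the indices, both $x_i$ and $s_i$ decrease substantially.

**Lemma 5.** *For an admissible step, put*

$$D_i=\min\Big\{\ln\frac{x_i}{x_i^+},\ \ln\frac{s_i}{s_i^+}\Big\}.$$

*Then $D_i\le\ln3$ for every $i$, and*

$$\frac1\delta\le8\sum_{i=1}^nD_i+42 .$$

**Proof.** By (10),

$$D_i=\ln(1-a_i)-\ln(1+t_i).$$

Here $1-a_i\le3/2$ and $1+t_i\ge1-\delta\ge1/2$, so $D_i\le\ln3$.

Substituting $|w_i|=\delta+t_i$ in (11) gives $\rho^2+2\delta e^Tt\le(1-2\delta)\sigma^2$. Thus

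$$-\sum_i\ln(1+t_i)\ge-e^Tt\ge\frac{\rho^2-\sigma^2}{2\delta}+\sigma^2 .$$

Since $|a_i|\le1/2$, we have $\ln(1-a_i)\ge-a_i-a_i^2$. By (6), $\sum_i\ln(1-a_i)\ge-2\sigma^2$. Therefore

$$\sum_iD_i\ge\frac{\rho^2-1/4}{2\delta}-\frac14 .$$

If $\rho^2\ge1/2$, this gives $1/\delta\le8\sum_iD_i+2$. If $\delta\ge1/20$, it gives $\sum_iD_i\ge-11/4$, and so $8\sum_iD_i+42\ge20\ge1/\delta$. Q.E.D.

It remains to bound the total of the $D_i$ by a quantity that does not depend on the iterates. Following the construction of [2] for LP, let $\bar x_i(g)$ and $\bar s_i(g)$ be the suprema of $x_i$ and $s_i$ over all feasible pairs with gap at most $g$. Both functions are nondecreasing.

Let $(x,y)$ be centered, and let $(x',y')$ be feasible with gap at most $g$. By (3),

$$s^Tx'+x^Ts'\le x^Ts+g,$$

so the suprema are finite. Take $g=x^Ts$. Since $v_i\ge\tau/2$ and $g\le n\tau^2$, we get $x_i'\le2gx_i/v_i^2\le8nx_i$, and similarly for $s_i'$. Thus, at every centered pair,

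$$x_i\le\bar x_i(x^Ts)\le8nx_i,\qquad s_i\le\bar s_i(x^Ts)\le8ns_i. \tag{17}$$

For $\gamma\ge2$, call an interval *$\gamma$-flat for $i$* if at least one of $\bar x_i,\bar s_i$ varies on it by a factor of at most $\gamma$. Let $N_i(\gamma)$ be the least number of such intervals that partition $[n\epsilon,nz^0]$, and define

$$H=\inf_{\gamma\ge2}\ \ln(24n\gamma)\sum_{i=1}^nN_i(\gamma).$$

The algorithm does not need to know $H$.

**Theorem 3.** *From any centered pair, Algorithm 2 generates centered pairs with $z^{k+1}\le z^k/(1+\sqrt{2/n})$. It stops within*

$$1+\min\Big\{\Big(\sqrt{\frac n2}+\frac12\Big)\ell,\ \ \sqrt{8\ell H}+42\ell\Big\}$$

*iterations.*

**Proof.** The ratio and the first bound follow from admissibility and Lemma 3.

Suppose that $z^K\ge\epsilon$. Let $\delta^{(k)}$ and $D_i^{(k)}$ refer to the step from iterate $k$ to iterate $k+1$, for $0\le k<K$. Lemma 3 gives

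$$\sum_k\delta^{(k)}\le\ln(z^0/z^K)\le\ell .$$

Fix $\gamma$ and $i$, and take a partition into $N_i(\gamma)$ flat intervals. The gaps decrease, so the iterates whose gaps lie in one interval are consecutive, say $k_1,\dots,k_2$. If $\bar x_i$ is the function that varies by at most $\gamma$ there, then (17) gives

$$\sum_{k=k_1}^{k_2-1}D_i^{(k)}\le\ln\frac{x_i^{k_1}}{x_i^{k_2}}\le\ln(8n\gamma).$$

The case of $\bar s_i$ is the same. Fewer than $N_i(\gamma)$ steps pass from one interval to another, and each contributes at most $\ln3$. Hence

$$\sum_kD_i^{(k)}\le N_i(\gamma)\ln(24n\gamma).$$

Sum over $i$, take the infimum over $\gamma$, and apply Lemma 5. This gives $\sum_k1/\delta^{(k)}\le8H+42K$. By the Cauchy–Schwarz inequality,

$$K^2\le\Big(\sum_k\delta^{(k)}\Big)\Big(\sum_k\frac1{\delta^{(k)}}\Big)\le\ell\,(8H+42K).$$

It follows that $K\le\sqrt{8\ell H}+42\ell$. Q.E.D.

The number $H$ can be estimated from any one optimal pair.

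**Corollary 2.** *Let $(x^*,y^*)$ be an optimal pair, and put $\eta_i=\max\{x_i^*/x_i^0,\ s_i^*/s_i^0\}$. Then*

$$H\le6n\ln2n+6\sum_{i=1}^n\min\Big\{\ell,\ \ln\frac{8n}{\eta_i}\Big\},$$

*where the logarithm is $+\infty$ if $\eta_i=0$. In particular, suppose that $\ell\ge1$ and that $\eta_i\ge(2n)^{-C}$ for all but $d$ indices, with $C$ a fixed constant. Then Algorithm 2 stops within*

$$O\big(\sqrt{d+1}\;\ell+\sqrt{n\ell\ln2n}\big)$$

*iterations.*

**Proof.** Take $\gamma=2n$. For $\lambda\ge1$, combine a feasible pair of gap at most $\lambda g$ with the optimal pair, using the weights $1/\lambda$ and $1-1/\lambda$. By the convexity of (1), the combination has gap at most $g$. Hence

$$\bar x_i(\lambda g)\le\lambda\,\bar x_i(g). \tag{18}$$

Every interval whose endpoints have ratio at most $2n$ is therefore flat, and $N_i\le1+\ell/\ln2n$.

Suppose next that $\eta_i=x_i^*/x_i^0>0$. By (17), the monotone function $\bar x_i$ stays between $x_i^*$ and $8nx_i^0$ on $[n\epsilon,nz^0]$. Dividing its range geometrically gives $N_i\le1+\ln(8n/\eta_i)/\ln2n$. The case $\eta_i=s_i^*/s_i^0>0$ is the same.

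Finally, $\ln(48n^2)\le6\ln2n$. This proves the bound on $H$, and the last assertion follows from Theorem 3. Q.E.D.

Under the hypothesis of the last assertion, and for $\ell\ge n\ln2n$, the average ratio over the whole run is $1-\Omega(1/\sqrt{d+1})$. Neither uniqueness nor strict complementarity is required, and no condition number of $A$ or $Q$ appears.

We close by comparing Theorem 3 with the bound of [2] for LP. For $0<\omega\le1$, let $P_i(\omega)$ be the least number of pieces of a piecewise linear function lying between $\omega\bar x_i$ and $\bar x_i$ on $[0,nz^0]$. Put

$$P=\inf_\omega\ \ln(2n/\omega)\sum_iP_i(\omega).$$

The method of [2] finds an exact solution in $O(\sqrt n\,P)$ iterations. It is also shown there that $g\le\bar x_i(g)\bar s_i(g)\le2g$.

Consider one piece $p+qg$. If $p,q\ge0$, split it at $p=qg$. On each part, either $\bar x_i(g)$ or $\bar x_i(g)/g$ varies by a factor of at most $2/\omega$. If $q<0$ or $p<0$, the same holds without splitting, because $\bar x_i$ is nondecreasing and, by (18), $\bar x_i(g)/g$ is nonincreasing. Thus $N_i(4/\omega)\le2P_i(\omega)$, and $H=O(P)$. Algorithm 2 therefore reaches the accuracy $\epsilon$ in

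$$O\big(1+\ell+\sqrt{\ell P}\big)=O(\ell+P)$$

iterations. For instance, if $\ell$ and $P$ are both of order $n\ln n$, the bounds $\sqrt n\,\ell$ and $\sqrt n\,P$ are both of order $n^{1.5}\ln n$, while the present bound is $O(n\ln n)$.

## 7. Summary

From a centered pair, one linear system per iteration reduces the duality gap of any convex quadratic program at the ratio $(1+\sqrt{2/n})^{-1}$. Among one-step methods this ratio is optimal up to $O(1/n)$. A second right-hand side and a line search preserve the ratio and give the further bound $1+\sqrt{8\ell H}+42\ell$. At high accuracy, this bound replaces the number of variables by the number of nearly degenerate ones. The best constant for methods that reuse earlier directions is not determined here.
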